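# Seeding with Locally Private Network Information from Polynomially Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Public health programs often choose whom to treat first from contact-tracing records, which participants may want to randomize before they report them. Liu, Rahimian, and Yu (2023) showed that $k$ seeds with spread $(1-1/e)\mathsf{OPT}-\alpha n$ can be found from influence samples whose entries are flipped by randomized response with privacy budget $\epsilon$. Their sample bound grows like $\epsilon^{-2k^2}$. In the same model and with the same data, we show that $(k/\epsilon)^{\tilde O(1/\alpha)}\ln n$ samples suffice for $\epsilon\le1$ once the network has $n\ge k^2/\epsilon^2$ nodes. This is polynomial in $k$ and $1/\epsilon$ at every fixed accuracy. For networks of any size, directed or not, we reduce the bound to $\exp(\tilde O(\min\{(k/\epsilon^2)^{1/3},\sqrt k\}))\ln n$ at fixed accuracy. The second exponent is optimal for directed networks up to logarithmic factors. For undirected networks, the exponent of $k/\epsilon$ must grow as a power of $1/\alpha$.

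## 1. Introduction

An outreach program that can enroll only a few people would like to enroll those whose influence spreads furthest. In applications such as HIV prevention, the contact network is rarely available. The planner has tracing records instead, and a person's appearance in a record can itself be stigmatizing. Local differential privacy lets each participant randomize their answer, so that nobody has to trust the planner. The cost is that the planner needs more records.

Liu, Rahimian, and Yu (2023) formalized this problem and bounded the number of records needed. Their bound is polynomial in the number of seeds $k$ when a curator is trusted, and exponential in $k^2$ when entries are randomized locally. In this paper, we ask how much of that gap is real. At any fixed accuracy, the gap is at most polynomial on large undirected networks. It is superpolynomial on directed networks, and also on undirected networks when the error must shrink like $1/k$.

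Sections 1.1 and 1.2 summarize the results and compare them with earlier work. Section 2 gives the model and two hardness results, Section 3 gives the algorithms, and Section 4 discusses what remains open. All proofs are in the appendix.

### 1.1 Summary of the main results

The goal is to find $k$ seeds whose expected spread is at least $(1-1/e)\mathsf{OPT}-\alpha n$. The table lists sample sizes for $\epsilon\le1$ and large $k$. The notation $\tilde O$ hides logarithmic factors.

| Networks | Number of samples | Reference |
|---|---|---|
| undirected | $O(k^3\alpha^{-2}\epsilon^{-2k^2}\ln n)$ as $\epsilon\to0$ | Liu et al. (2023), Theorem 3.5 |
| **undirected, $n\ge k^2/\epsilon^2$** | $(k/\epsilon)^{O(\alpha^{-1}\ln^3(2/\alpha))}\ln n$ | **Theorem 3.2** |
| all | $O(k^3\alpha^{-2}(1+\epsilon^{-2})^k\ln n)$ | Theorem 3.1 |
| all, fixed $\alpha$ | $\exp(\tilde O(\min\{(k/\epsilon^2)^{1/3},\sqrt k\}))\ln n$ | Theorem 3.1 |
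| directed, $\alpha=10^{-3}$ | at least $\exp(\Omega(\min\{(k/\epsilon^2)^{1/3},\sqrt k\}))$ | Proposition 2.1 |
| undirected, $\alpha=10^{-6}/k$ | at least $\exp(\Omega(k^{1/7}))$ | Proposition 2.2 |

**Polynomial sample complexity.** Our main result is Theorem 3.2. A greedy step needs the probability that a sample contains a candidate and none of the current seeds. This is a polynomial of degree up to $k$ in the entries, and each degree multiplies the noise. Low-degree approximations fail on samples that contain many seeds.

We show that in an undirected network, a small cluster is exponentially unlikely to contain many seeds, provided that no seed is redundant (Lemma 3.3). Our algorithm therefore covers the large clusters with a few random seeds, discounts those clusters in its objective, and removes seeds as they become redundant. A degree that depends only on $\alpha$ is then enough.

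**Limits of local privacy.** The hardness results show that this argument needs undirected edges and that its exponent must depend on $\alpha$. They apply to every way of randomizing entries separately and to algorithms with unlimited running time.

### 1.2 Comparisons with related work

**Seeding from samples.** Influence maximization is due to Kempe et al. (2003). Influence samples were introduced by Borgs et al. (2014) and studied as a data-collection model by Eckles et al. (2022). Khanna and Lucier (2014) used percolation arguments to analyze greedy seeding on undirected networks. It is well known that random seeds reach large clusters (see, e.g., Kolumbus and Solomon 2017), and Zhang (2026) fixes some seeds in advance to shorten reverse searches. These works use noiseless data.

**Private coverage.** With a trusted curator, the privacy cost of maximum coverage is essentially known. Gupta et al. (2010) proved a lower bound, Ghazi et al. (2024) matched it under pure privacy, and Dhulipala and Li (2024) treated entry-level adjacency. We therefore study the local regime, where we know of no earlier improvement on Liu et al. (2023).

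**Estimation from flipped bits.** Estimating the spread of one given set is an instance of noisy population recovery. At constant noise and accuracy, this takes $\exp(\Theta(k^{1/3}))$ samples for general distributions (De et al. 2017, Polyanskiy et al. 2017). Theorem 3.1 applies their complex-analytic method and the approximate inclusion–exclusion of Linial and Nisan (1990), and we claim no new technique for it. Theorem 3.2 goes below this barrier by using the network structure.

Our hardness proofs use the standard method of moment matching. They do not follow from lower bounds for estimation, since a good seed set might be found without estimating its spread.

## 2. Problem Setup and Preliminary Results

### 2.1 Influence sampling and maximization

Let $G=(V,p)$ have $n\ge2$ nodes, and let $1\le k\le n$. Each edge $e$ is open independently with probability $p_e$. The influence $I_G(S)$ is the expected number of nodes reachable from $S$ along open edges, and $\mathsf{OPT}=\max_{|S|\le k}I_G(S)$. As in Liu et al. (2023), $G$ is undirected unless we say otherwise. For $0<\alpha\le1$, a set $S$ is **$\alpha$-good** if
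$$|S|\le k\quad\text{and}\quad I_G(S)\ge(1-1/e)\mathsf{OPT}-\alpha n .$$

An *influence sample* $x\subseteq V$ is the set of nodes that reach a uniformly random target in a fresh realization of the edges. We identify $x$ with its indicator vector. The target is not reported. Write
$$f(S)=I_G(S)/n=\Pr[x\cap S\ne\emptyset],\qquad \omega=\mathsf{OPT}/n,\qquad w(A)=|A|/n .$$
In an undirected network, let $C_v$ be the open cluster of $v$. A sample contains $v$ exactly when its target lies in $C_v$, and it then equals $C_v$. Hence, for every function $\varphi$,
$$\mathbb E[x_v\varphi(x)]=\mathbb E[w(C_v)\varphi(C_v)].\tag{1}$$

We use the median-of-means estimator throughout. If a variable has second moment at most $K$, where $K\geq 1$, then $O(K\eta^{-2}\ln(2/\delta))$ independent copies determine its mean within $\eta\le1$ with probability $1-\delta$.

### 2.2 Local influence sample differential privacy

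A mechanism is *$\epsilon$-influence sample differentially private* ($\epsilon$-ISDP) if changing one entry of one sample changes the probability of any output by a factor of at most $e^\epsilon$. The local mechanism of Liu et al. (2023) applies randomized response (Warner 1965) to $m$ independent samples. It flips every entry independently with probability $\rho=1/(1+e^\epsilon)$, turning $x$ into $\tilde x$. Our algorithms see only these reports, so they are locally $\epsilon$-ISDP by post-processing.

Given $x$, the debiased entries $z_v=(\tilde x_v-\rho)/(1-2\rho)$ are independent, with mean $x_v$ and variance
$$\sigma^2=e^\epsilon/(e^\epsilon-1)^2\le\epsilon^{-2}.$$
For $\epsilon\le1$ we also have $\sigma^2\ge\epsilon^{-2}/2$.

Call an algorithm *entrywise $\epsilon$-private* if each entry reaches it through a separate $\epsilon$-private randomizer that sees only that entry. Every such randomizer can be simulated from randomized response (Kairouz et al. 2015). Indeed, if its output laws are $Q_0$ and $Q_1$, then on report $b$ one draws from $((1-\rho)Q_b-\rho Q_{1-b})/(1-2\rho)$. It therefore suffices to prove the following results for randomized response.

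**Proposition 2.1 (Hardness on directed networks).** *There is $c_0>0$ such that the following holds for all sufficiently large $k$, all $0<\epsilon\le1$, and all $n\ge2^{\sqrt k}$. An entrywise $\epsilon$-private algorithm that returns a $10^{-3}$-good set with probability at least $2/3$ on every directed $n$-node network needs*
$$m\ge\exp\big(c_0\min\{(k/\epsilon^2)^{1/3},\sqrt k\}\big).$$

The proof (Appendix A.1) uses two blocks of candidates, only one of which is useful. Rare samples containing many candidates make the low-order moments of the two blocks agree.

This construction does not work with undirected edges, because a target joined to many candidates connects them to each other and can itself be observed and seeded. In Appendix A.2 we replace such nodes by barely supercritical random graphs. The giant component of such a graph acts as a single node, while each of its possible members is rarely in it.

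**Proposition 2.2 (Hardness of high accuracy on undirected networks).** *There is $c_0>0$ such that the following holds for all sufficiently large $k$ and all $0<\epsilon\le1$. Let $\alpha=10^{-6}/k$ and $n=3\cdot8^k+2k$. An entrywise $\epsilon$-private algorithm that returns an $\alpha$-good set with probability at least $2/3$ on every undirected $n$-node network needs $m\ge\exp(c_0k^{1/7})$.*

In particular, no sample bound polynomial in all of $k$, $1/\epsilon$, $1/\alpha$ and $\ln n$ is possible.

## 3. Locally Private Seeding Algorithms

Section 3.1 improves the estimates inside the ordinary greedy algorithm. Section 3.2 changes the algorithm and gives the polynomial bound.

### 3.1 Arbitrary networks

**Theorem 3.1.** *Let $G$ be directed or undirected, let $\epsilon>0$ and $L=\ln(4k/\alpha)$, and put*
$$K=\min\Big\{(1+\sigma^2)^k,\ \ e^{8(k\sigma^2L^2)^{1/3}},\ \ \big(9k^2(1+\sigma^2)\big)^{\lceil L\sqrt k\rceil}\Big\}.$$
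*A locally $\epsilon$-ISDP greedy algorithm returns an $\alpha$-good set with probability at least $1-1/n$ from $m=O(k^3\alpha^{-2}K\ln n)$ samples.*

The proof is in Appendix A.3. By Proposition 2.1, the exponent is optimal for directed networks up to logarithmic factors.

### 3.2 Undirected networks

Put
$$\ell=\lceil\log_2(32/\alpha)\rceil,\quad c=\frac{\alpha}{12800\,\ell^2},\quad q=1-c,\quad D=1+\Big\lceil\frac1c\ln\frac2{c\alpha}\Big\rceil,\quad \eta=\frac\alpha{40k}.$$
Thus $D=O(\alpha^{-1}\ln^3(2/\alpha))$. If $k<80\ell/\alpha$, we use Theorem 3.1. Otherwise we try each guess $\mu\in\{\alpha,2\alpha,4\alpha,\dots\}\cap(0,1]$ for $\omega$, and set
$$\lambda=\Big\lfloor\frac{\alpha k}{80\ell\mu}\Big\rfloor\ge1,\qquad r=10\ell\lambda\le\frac{\alpha k}{8\mu}\le\frac k8,\qquad\theta=\frac\mu{20k}\ge2\eta .$$

**Discounting large clusters.** Define
$$h(x)=1-\big(1-e^{-\lambda w(x)}\big)^{2\ell},\qquad F(S)=1-\mathbb E\big[h(x)\mathbf 1\{x\cap S=\emptyset\}\big].$$
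The objective $F$ treats large samples as already covered. It is monotone and submodular, and $f\le F\le1$. Its marginal gains are
$$\Delta(v\mid S)=\mathbb E\big[h(x)\,x_v\mathbf 1\{x\cap S=\emptyset\}\big].$$

**Covering large clusters.** Let $R$ be a list of $r$ nodes, split into $\ell$ blocks of length $10\lambda$. Let $Z_i$ count the entries of block $i$ that lie in $x$, with multiplicity. Define
$$\Psi_R(x)=\prod_{i=1}^{\ell}\Big[\psi(x)\Big(1-e^{-w(x)}-\frac{Z_i}{10\lambda}\Big)\Big]^2,\qquad\psi(x)=\sum_{t=0}^{\lambda-1}e^{-tw(x)}.$$
This function is nonnegative and equals $1-h(x)$ when $x$ misses $R$. Therefore
$$f(R\cup S)\ge F(S)-\mathbb E[\Psi_R(x)].\tag{2}$$
Since $\Psi_R$ has low degree in the counts $Z_i$, we can test a list $R$ on the private data.

**Estimating marginal gains.** We replace $\mathbf 1\{t=0\}$ by the polynomial
$$P(t)=\sum_{j=1}^D(-1)^{j+1}\binom Dj(1-q^2)^j\binom{t+j-1}{j-1}.$$
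Lemma A.1 gives unbiased estimators, computed from $\tilde x$, for $1-h(x)$, $\Psi_R(x)$ and $h(x)x_vP(|x\cap S|)$. Let $\hat F(\emptyset)$, $\hat\Psi_R$ and $\hat\Delta(v\mid S)$ be their medians of means.

> **Algorithm 1: Locally $\epsilon$-ISDP seeding with pruning**
>
> For each guess $\mu$:
> 1. Draw $\lceil\log_2(2n\ell)\rceil$ lists of $r$ independent uniform nodes. Keep the list $R$ with the smallest $\hat\Psi_R$. Set $S=\emptyset$.
> 2. While $|S|<k-r$ and $\max_{v\notin S}\hat\Delta(v\mid S)\ge4\theta$:
>    - (a) Add a maximizer to $S$.
>    - (b) While some $s\in S$ has $\hat\Delta(s\mid S\setminus\{s\})<2\theta$, remove one such $s$.
> 3. Write $S=\{s_1,\dots,s_j\}$ and give this guess the score $\hat F(\emptyset)+\sum_i\hat\Delta(s_i\mid\{s_1,\dots,s_{i-1}\})$.
>
> Return $R\cup S$ for a guess with the highest score.

**Theorem 3.2.** *There is an absolute constant $C$ with the following property. Let $G$ be any undirected network, $\epsilon>0$ and $0<\alpha\le1$. Suppose that*
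$$m\ \ge\ \Big(2k+\frac{2k}\epsilon\Big)^{C\alpha^{-1}\ln^3(2/\alpha)}\exp\Big(\frac{k^2}{\epsilon^2n}\Big)\ln n .$$
*Then the procedure above is locally $\epsilon$-ISDP and returns an $\alpha$-good set with probability at least $1-1/n$. It uses a number of arithmetic operations polynomial in $n$ and $m$.*

The exponential factor is at most $e$ when $n\ge k^2/\epsilon^2$. By Proposition 2.2, the exponent of $2k+2k/\epsilon$ cannot be replaced by $o(\alpha^{-1/7}/\ln(1/\alpha))$.

The polynomial $P$ is a poor approximation at large $t$. The proof of Theorem 3.2 (Appendix A.4) controls the resulting bias with the following inequality, proved in Appendix A.5. Step 2(b) maintains its hypothesis.

**Lemma 3.3 (Small clusters contain few nonredundant seeds).** *Let $G$ be undirected, $t\ge0$ and $0<c<1$. Suppose that every $s\in S$ satisfies*
$$\mathbb E\big[(1-e^{-tw(C_s)})\mathbf 1\{C_s\cap S=\{s\}\}\big]\ge c .$$
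*Then every node $v$ satisfies*
$$\mathbb E\big[e^{-tw(C_v)}(1-c)^{-|C_v\cap S|}\big]\le1 .$$

## 4. Discussion and Future Directions

**Implications for data collection.** The improvements require no change to the survey. Participants flip their answers exactly as before, and only the analysis differs. The direction of influence matters: at a small fixed error, large undirected networks need polynomially many reports, while directed networks need superpolynomially many.

**Efficiency.** We have not optimized constants or run simulations. The exponent in Theorem 3.2 is large, and the simpler algorithm of Theorem 3.1 is preferable for small $k$.

**Open questions.** The best exponent in Theorem 3.2 lies between roughly $\alpha^{-1/7}$ and $\alpha^{-1}$. We do not know whether a polynomial bound holds when $n$ is much smaller than $k^2/\epsilon^2$. Our hardness results do not cover protocols in which one party sees a whole sample before randomizing it.

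## References

- Aizenman M, Barsky DJ (1987) Sharpness of the phase transition in percolation models. *Comm. Math. Phys.* 108.
- Bollobás B, Riordan O (2017) Exploring hypergraphs with martingales. *Random Structures & Algorithms* 50.
- Borgs C, Brautbar M, Chayes J, Lucier B (2014) Maximizing social influence in nearly optimal time. *SODA*.
- De A, O'Donnell R, Servedio R (2017) Sharp bounds for population recovery. arXiv preprint.
- Dhulipala L, Li GZ (2024) Fine-grained privacy guarantees for coverage problems. arXiv:2403.03337.
- Eckles D, Esfandiari H, Mossel E, Rahimian MA (2022) Seeding with costly network information. *Oper. Res.* 70.
- Ghazi B, Kamath P, Kumar R, Manurangsi P, Sealfon A (2024) Individualized privacy accounting via subsampling with applications in combinatorial optimization. *ICML*.
- Gupta A, Ligett K, McSherry F, Roth A, Talwar K (2010) Differentially private combinatorial optimization. *SODA*.
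- Kairouz P, Oh S, Viswanath P (2015) The composition theorem for differential privacy. *ICML*.
- Kempe D, Kleinberg J, Tardos É (2003) Maximizing the spread of influence through a social network. *KDD*.
- Khanna S, Lucier B (2014) Influence maximization in undirected networks. *SODA*.
- Kolumbus Y, Solomon S (2017) Phase transition in the maximal influence problem: When do we need optimization? arXiv:1708.02142.
- Linial N, Nisan N (1990) Approximate inclusion–exclusion. *Combinatorica* 10.
- Liu Y, Rahimian MA, Yu FY (2023) Seeding with differentially private network information. arXiv:2305.16590.
- Polyanskiy Y, Suresh AT, Wu Y (2017) Sample complexity of population recovery. *COLT*.
- van den Berg J, Häggström O, Kahn J (2006) Some conditional correlation inequalities for percolation and related processes. *Random Structures & Algorithms* 29.
- Warner SL (1965) Randomized response: A survey technique for eliminating evasive answer bias. *J. Amer. Statist. Assoc.* 60.
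- Zhang Z (2026) Budget-independent influence maximization in nearly linear time. arXiv:2609.23604.

## Appendix A. Proofs and Supplementary Results

We write $T_d$ for the Chebyshev polynomial of degree $d$. Markov's polynomial inequality states that $\|Q'\|\le(2d^2/Y)\|Q\|$ in the supremum norm on $[0,Y]$ when $\deg Q\le d$. In A.1 and A.2, $o(1)$ refers to $k\to\infty$.

### A.1 Proof of Proposition 2.1

Let $d=\lfloor\min\{(k\sigma^2)^{1/3}/50,\sqrt k/10\}\rfloor$ and $Y=100d^2\le k$. We show that $m\le2^d/10$ samples are not enough.

**Construction.** On polynomials of degree at most $d$ on $[0,Y]$, the functional $Q\mapsto Q(0.1)-Q(0)$ has norm at most $0.002$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\xi^+-\xi^-$ on $[0,Y]$ of total variation at most $0.002$. The functional vanishes on constants, so both parts have the same mass $\kappa\le0.001$. The probability measures
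$$\nu=\frac{\delta_{0.1}+\xi^-}{1+\kappa},\qquad\nu'=\frac{\delta_0+\xi^+}{1+\kappa}$$
have equal moments through order $d$.

Take two blocks $W_0,W_1$ of $k$ candidates each. Under hypothesis $i\in\{0,1\}$, each of the other nodes independently chooses a uniform block. It draws a type $s$ from $\nu$ if that block is $W_i$, and from $\nu'$ otherwise. It then receives an arc of probability $s/k$ from every candidate in its block.

**Utility.** The influence of a set of candidates depends only on its two block counts. Apply Hoeffding's inequality to the types and take a union bound over these $(k+1)^2$ pairs. Seeds outside the blocks add at most $k/n$ to $f$. With probability $1-o(1)$ over the network, we get
$$f(W_i)\ge\frac{1-e^{-0.1}}{2(1+\kappa)}-o(1)\ge0.0475-o(1),$$
while every $S$ with $|S|\le k$ and $|S\cap W_i|\le k/2$ has
$$f(S)\le(0.05+2\kappa)/2+o(1)\le0.026+o(1).$$
Since $(1-1/e)\cdot0.0475-0.001>0.026$, a $10^{-3}$-good set has more than $k/2$ nodes in $W_i$. It therefore identifies $i$.

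**Indistinguishability.** With probability $1-o(1)$, the $m$ targets are distinct noncandidates. Given such targets, their blocks and types are independent draws from the prior.

Consider the report on the block of a target of type $s$. Its likelihood ratio against the report on an empty block is
$$\prod_v\Big(1+\frac{sz_v}{k\sigma^2}\Big)=\sum_j\Big(\frac s{k\sigma^2}\Big)^je_j(z),$$
where $e_j$ is the elementary symmetric polynomial. For an empty block, $\mathbb E[e_j(z)^2]=\binom kj\sigma^{2j}$. The terms with $j\le d$ agree under $\nu$ and $\nu'$. The $\ell_1$ distance between the two mixtures is thus at most
$$\sum_{j>d}\Big(\frac Y{k\sigma}\Big)^j\binom kj^{1/2}\le\sum_{j>d}\Big(\frac{eY^2}{k\sigma^2d}\Big)^{j/2}\le\sum_{j>d}2^{-j}=2^{-d}.$$
The total variation distance between the full data under the two hypotheses is then at most $m2^{-d}+o(1)\le0.1+o(1)$. Identifying $i$ with probability $2/3-o(1)$ under both hypotheses requires distance $1/3-o(1)$. ∎

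### A.2 Proof of Proposition 2.2

An $\epsilon$-private randomizer with $\epsilon\le1$ is $1$-private, so take $\epsilon=1$. Let $d=\lfloor c_1k^{1/7}\rfloor$ for a small absolute constant $c_1$, and suppose that $m\le2^d/10$.

We use the following tail bounds of Bollobás and Riordan (2017). Consider the random graph on $N$ nodes with edge probability $(1+\vartheta)/N$, where $\vartheta=O(1)$ and $\vartheta^3N\to\infty$. Let $L_1\ge L_2$ be its two largest component sizes. Let $g=yN$, where $y>0$ solves $1-y=e^{-(1+\vartheta)y}$.

- If $u\to\infty$ and $u=O(\sqrt{\vartheta^3N})$, then $\Pr[|L_1-g|\ge u\sqrt{N/\vartheta}]\le e^{-\Omega(u^2)}$.
- If $\vartheta^2b\to\infty$ and $b=O(\vartheta N)$, then $\Pr[L_2>b]\le O(\vartheta N/b)\,e^{-\Omega(\vartheta^2b)}$.

In particular, if $N^{-1/5}\le\vartheta=o(1)$, then $g\sim2\vartheta N$, and with probability $1-\exp(-N^{\Omega(1)})$,
$$L_1=g\big(1+O(N^{-1/10})\big),\qquad L_2\le\sqrt N.\tag{3}$$

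**Step 1: Two lists with equal power sums.** Put $M=1000d$, $J=M+d$, $Y=4Md^2$ and $A(s)=T_d(1-2s/Y)$. Define $\nabla Q=(Q(s)-Q(0))/s$. On polynomials of degree at most $d$ on $[0,Y]$, Markov's inequality gives $\|\nabla\|\le1/(2M)$. Hence $B=(1-\nabla)^MA$ satisfies $\|B-A\|\le e^{1/2}-1<1$. It alternates in sign at the $d+1$ extremal points of $A$, so it has $d$ roots in $(0,Y)$.

The polynomial $B$ is the polynomial part of $(1-1/s)^MA$. Thus $(s-1)^MA$ and $s^MB$ share their top $d+1$ coefficients. Divide their roots by $10$ to obtain lists $\mathbf s$ and $\mathbf s'$ of length $J$. Every symmetric polynomial of degree at most $d$ takes the same value on these two lists.

The list $\mathbf s$ contains $M$ copies of $0.1$, and $\mathbf s'$ contains $M$ zeros. Each has $d$ further positive entries, which we call auxiliary. Their common sum is $\Sigma=O(d^4)$.

**Step 2: The networks.** An edge of *rate* $\gamma$ has probability $1-e^{-\gamma}$. We view it as a Poisson number of parallel open edges with mean $\gamma$. Put $N=2^k$, $N_0=N^3$ and $g_0=0.002N_0/k$.

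We first define an idealized network $H_i$, for $i\in\{0,1\}$, with two disjoint halves. Half $b$ has a block $W_b$ of $k$ candidates, $J$ hubs, and a *reservoir*. The reservoir is a complete graph on $N_0$ nodes with edge probability $(1+0.001/k)/N_0$, so its giant component has about $g_0$ nodes.

Half $i$ uses $\mathbf s$ as its list of hub types, and the other half uses $\mathbf s'$. Within its half, a hub of type $s$ is joined to each reservoir node at rate $1/(Mg_0)$ and to each candidate at rate $s/k$. The total rate of all hub edges is $O(k)$.

To obtain the actual network $G_i$, replace each hub by a *relay*: a complete graph on $N$ nodes with edge probability $(1+N^{-1/5})/N$. Let $g\sim2N^{4/5}$ be as in (3). A hub edge of rate $\gamma$ becomes $N$ *outer* edges of rate $\gamma/g$, one to each node of the relay. Add isolated nodes so that they and the relays form a *pool* of $N_0$ nodes. Label the pool by a uniformly random permutation. Then $n=3N_0+2k$.

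Condition on (3) in every relay. The rates into each relay's giant component equal the hub rates up to a factor $1+O(N^{-1/10})$. The probability that a smaller relay component receives two outer edges is $O(k^2N^{3/2}/g^2)$. We can therefore couple $G_i$ and $H_i$ so that connections among candidates and reservoir nodes agree, except with probability $O(k^2N^{-1/10})$. Since $m=N^{o(1)}$, the coupling succeeds on all samples with probability $1-o(1)$.

**Step 3: The pool reveals almost nothing.** A fixed relay node belongs to a sample only if its relay component is the giant, receives an outer edge, or contains the target. This has probability
$$O(N^{-1/5}+k\sqrt N/g+N/n)=O(N^{-1/5}).$$
A union bound shows that, with probability $1-o(1)$, no pool node belongs to more than five samples. At most $n_1=2JN+m$ pool nodes belong to any sample.

Condition on such samples before the pool is labeled. The $m$ reports of a single pool node have likelihood ratio at most $e^5$ against pure noise. Let $X$ be the overlap of two independent uniform $n_1$-subsets of the pool. Expanding the second moment over two independent labelings gives
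$$1+\chi^2(\text{pool reports}\,\|\,\text{pure noise})\le\mathbb E[e^{5X}]\le\exp(e^5n_1^2/N_0)=1+o(1).$$
Up to total variation $o(1)$, the pool reports are thus pure noise, independent of the other reports.

**Step 4: The other reports reveal little.** With probability $1-o(1)$, no target is a candidate or a relay node. Isolated targets produce pure noise outside the pool.

For a uniform target in the reservoir of an idealized half with types $\mathbf s$, let $\mathcal L_{\mathbf s}$ be the law of the reports of that half's reservoir and candidates. Each of its probabilities is a symmetric entire function of $\mathbf s$. We claim that
$$\|\mathcal L_{\zeta\mathbf s}\|_1\le2^d\quad\text{for all complex }\zeta\text{ with }|\zeta|=4,\tag{4}$$
and likewise for $\mathbf s'$.

Put $\tau=4\Sigma/k=o(1)$. A candidate has open hub neighborhood $U\subseteq[J]$ with complex weight
$$e^{-\zeta\Sigma/k}\prod_{j\in U}(e^{\zeta s_j/k}-1).$$
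These weights sum to one. Call the candidate a *bridge* if $|U|\ge2$. The bridge neighborhoods have total absolute weight $O(\tau^2)$.

Fix the target, all edges not incident to candidates, the set of bridges, and their neighborhoods. This determines which hubs, reservoir nodes and bridges lie in the sample. The weights of the other candidates factorize. Each has total weight $a_0=1+O(\tau^2)$, of which some $a_1=O(\tau)$ corresponds to membership in the sample. After flipping, its two possible reports have total absolute weight
$$|\rho a_0+(1-2\rho)a_1|+|(1-\rho)a_0-(1-2\rho)a_1|=1+O(\tau^2),$$
because the first-order terms $\pm(1-2\rho)\operatorname{Re}a_1$ cancel. Summing over bridges and averaging over the remaining choices gives
$$\|\mathcal L_{\zeta\mathbf s}\|_1\le(1+O(\tau^2))^k\le e^{O(d^8/k)}.$$
This proves (4) when $c_1$ is small enough.

The coefficient of $\zeta^j$ in $\mathcal L_{\zeta\mathbf s}$ is a vector of symmetric polynomials of degree $j$ in $\mathbf s$. By Cauchy's estimate, its $\ell_1$ norm is at most $2^d4^{-j}$. By Step 1, the coefficients for $\mathbf s$ and $\mathbf s'$ agree when $j\le d$. Hence $\|\mathcal L_{\mathbf s}-\mathcal L_{\mathbf s'}\|_1\le2^{-d}$. Together with Steps 2 and 3, this shows that the full data under $G_0$ and $G_1$ are within total variation $0.1+o(1)$.

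**Step 5: A good set identifies $i$.** Let $|S|\le k$. The expected number of small reservoir components reached by $S$ is at most $k+O(kN/g)$, since each must contain a seed or have an outer edge. Each has at most $\sqrt{N_0}$ nodes. The other reached nodes outside the reservoir giants number $O(kN)$. By (3) and the coupling,
$$I_{G_i}(S)=g_0\big(\pi(S)+o(1)\big)$$
uniformly in $S$, where $\pi(S)$ is the expected number of reservoir giants reached in $H_i$ by the seeds outside the pool. Pool seeds can be ignored here, because the probability that any of them reaches a node outside the pool is $O(kN^{-1/5})$.

Given reservoirs satisfying (3), each hub is adjacent to its reservoir's giant independently with probability $(1+o(1))/M$. The $M$ hubs of type $0.1$ therefore give
$$\pi(W_i)\ge1-\exp\big(-(1-e^{-0.1})\big)-o(1)>0.09 .$$

Now suppose that $|S\cap W_i|\le k/2$. With probability $1-o(1)$, no small reservoir component has two hub edges, or has both a seed and a hub edge. A reached giant then either contains a seed, or is adjacent to a hub that has a seed or a bridge among its candidate neighbors. Up to $o(1)$, the contributions to $\pi(S)$ are at most:

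- $kg_0/N_0=0.002$ from seeds in the giants;
- $2d/M=0.002$ from auxiliary hubs;
- $0.05+0.1\Sigma/k$ from hubs of type $0.1$.

Hubs of type zero contribute nothing. Thus $\pi(S)\le0.054+o(1)$.

Finally, $\alpha n/g_0\to0.0015$ and $(1-1/e)\cdot0.09-0.0015>0.055$. An $\alpha$-good set must therefore have more than $k/2$ nodes in $W_i$. Success probability $2/3$ would contradict Step 4. ∎

### A.3 Proof of Theorem 3.1

Put $\delta=e^{-L}=\alpha/(4k)$. For $|S|\le k$, let $Z=|x\cap S|$. We give three statistics whose conditional means given $x$ are within $\delta$ of $\mathbf 1\{Z=0\}$. Their second moments are bounded by the three terms in $K$.

*First term.* The product $\prod_{u\in S}(1-z_u)$ is unbiased and has second moment at most $(1+\sigma^2)^k$.

*Second term.* If $L\ge k\sigma^2$, the first statistic suffices, because $k\sigma^2\le(k\sigma^2L^2)^{1/3}$. Otherwise put $a=(L/(k\sigma^2))^{1/3}<1$. Let $\Phi$ be the bounded outer function on the unit disc whose boundary modulus is $e^{L(\pi-a)/a}$ on the arc $|\phi|\le a$ and $e^{-L}$ elsewhere. Its log-modulus has mean zero, so we may normalize it by $\Phi(0)=1$. Cauchy's formula gives
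$$\frac1{2\pi}\int_{-\pi}^{\pi}\Phi(e^{i\phi})e^{i\phi Z}\,d\phi=\mathbf 1\{Z=0\}.$$
Use the statistic
$$\operatorname{Re}\frac1{2\pi}\int_{-a}^a\Phi(e^{i\phi})\prod_{u\in S}\big(1+(e^{i\phi}-1)z_u\big)\,d\phi .$$
The product has conditional mean $e^{i\phi Z}$, so the bias is at most $e^{-L}$. Its second absolute moment is at most $(1+a^2\sigma^2)^k$. By Minkowski's inequality, the statistic has second moment at most
$$\exp(2\pi L/a+k\sigma^2a^2)\le\exp\big(8(k\sigma^2L^2)^{1/3}\big).$$

*Third term.* Let $d=\lceil L\sqrt k\rceil$. If $d\ge k$, the first statistic suffices. Otherwise put
$$Q(t)=T_d\Big(\frac{k+1-2t}{k-1}\Big)\Big/T_d\Big(\frac{k+1}{k-1}\Big).$$
Then $Q(0)=1$ and $|Q(t)|\le2e^{-2d/\sqrt k}\le\delta$ on $[1,k]$. Newton's formula gives $Q(t)=\sum_{j\le d}a_j\binom tj$ with $|a_j|\le2^j$. The statistic $\sum_ja_je_j((z_u)_{u\in S})$ has conditional mean $Q(Z)$. Its $L^2$ norm is at most
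$$\sum_{j\le d}(2k)^j(1+\sigma^2)^{j/2}\le(3k)^d(1+\sigma^2)^{d/2}.$$

Choose the statistic with the smallest bound. By median of means and a union bound, the stated number of samples estimates every $f(S)$ with $|S|\le k$ within $2\delta$, with probability at least $1-1/n$. By submodularity, greedy selection on these estimates satisfies
$$\omega-f(S_{j+1})\le(1-1/k)(\omega-f(S_j))+4\delta .$$
After $k$ steps, $f(S_k)\ge(1-1/e)\omega-\alpha$. ∎

### A.4 Proof of Theorem 3.2

**Privacy.** The procedure only post-processes randomized response.

**Sample size.** If $k<80\ell/\alpha$, the result follows from Theorem 3.1 with $K\le(1+\epsilon^{-2})^k$, using its first statistic. Assume from now on that $k\ge80\ell/\alpha$.

There are at most $\ell$ guesses. Apply Lemma A.1 below, with a union bound over all guesses, all drawn lists, and all pairs $(v,S)$ with $|S|<k$. If $C$ is large enough, then with probability at least $1-1/(2n)$ every median of means is within $\eta/2$ of the mean of its statistic. We work on this event.

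**The marginal estimates are accurate.** Call $S$ *pruned* if $\Delta(s\mid S\setminus\{s\})\ge\theta$ for every $s\in S$. The empty set is pruned.

Suppose that an iteration of Step 2 starts with a pruned set $S_0$. Every conditioning set queried in that iteration has at most one element outside $S_0$. By Lemma A.2, all these estimates are within $\eta$ of the true marginal gains. When Step 2(b) ends, every remaining seed has marginal gain at least $2\theta-\eta\ge\theta$, so the new set is pruned. By induction, every marginal estimate used in Steps 2 and 3 has error at most $\eta$.

**Utility of Step 2.** If $\omega\le\alpha$, every feasible set is $\alpha$-good. Otherwise consider a guess with $\mu\le\omega\le2\mu$, and put $\omega'=\omega-2k\eta=\omega-\alpha/20\ge0.95\mu$. We claim that throughout Step 2,
$$\omega'-F(S)\le\omega'(1-1/k)^{|S|}.\tag{5}$$
This holds initially. Since $F\ge f$ and $F$ is monotone and submodular, some node has marginal gain at least $(\omega-F(S))/k$. An addition therefore gains at least $(\omega'-F(S))/k$, which preserves (5).

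A removal from a set of size $j\le k$ loses at most $2\theta+\eta\le\mu/(8k)$. It raises the right side of (5) by
$$\frac{\omega'}k(1-1/k)^{j-1}\ge\frac{0.95\mu}{ek}>\frac\mu{8k}.$$
So removals preserve (5) as well.

If Step 2 ends with $|S|=k-r$, then (5) and $e^{-1+r/k}\le e^{-1}+r/k$ give
$$F(S)\ge(1-1/e)\omega'-\omega r/k\ge(1-1/e)\omega-0.3\alpha .$$
Otherwise all marginal gains are at most $4\theta+\eta\le4.5\theta$. Then $F(S)\ge\omega-4.5k\theta\ge0.775\,\omega$, and the same bound holds.

Each score in Step 3 is within $k\eta=\alpha/40$ of $F(S)$ for its guess. The selected guess therefore has
$$F(S)\ge(1-1/e)\omega-0.35\alpha.\tag{6}$$

**Utility of Step 1.** Fix $x$, and abbreviate $w=w(x)$ and $\psi=\psi(x)$. For a random list, the $Z_i$ are independent $\mathrm{Bin}(10\lambda,w)$ variables. We have $\psi\le\lambda$, $\psi(1-e^{-w})\le1$, and $1-e^{-w}\le w\le1.582(1-e^{-w})$. Each factor of $\Psi_R(x)$ thus has mean
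$$\psi^2\Big((w-1+e^{-w})^2+\frac{w(1-w)}{10\lambda}\Big)\le0.582^2+0.1582<\frac12 .$$
Hence $\mathbb E_R\mathbb E_x[\Psi_R(x)]\le2^{-\ell}\le\alpha/32$, and a random list has $\mathbb E_x[\Psi_R]\le\alpha/16$ with probability at least $1/2$.

With probability at least $1-1/(2n)$, such a list is drawn for every guess. Each retained list then has $\mathbb E_x[\Psi_R]\le\alpha/16+2\eta<0.12\alpha$. By (2) and (6), the output satisfies $f(R\cup S)\ge(1-1/e)\omega-\alpha$. It has at most $k$ nodes.

**Run time.** Each addition raises $F$ by at least $3.5\theta$, and each removal lowers it by at most $2.5\theta$. Removals never outnumber additions, so a guess makes at most $1/\theta\le20k/\alpha$ additions. We impose this cap to ensure termination when the estimates fail. By Lemma A.1, each estimate takes $(2k)^{O(D)}nm$ operations, which is polynomial in $n$ and $m$. ∎

**Lemma A.1.** *For $|S|<k$, each of $1-h(x)$, $\Psi_R(x)$ and $h(x)x_vP(|x\cap S|)$ has an unbiased estimator computable from $\tilde x$ in $(2k)^{O(D)}n$ operations. Its second moment is at most*
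$$(2k)^{O(D)}(1+\sigma^2)^D\exp(k^2\sigma^2/n).$$

*Proof.* For $t\ge0$, $T\subseteq V$ and $\beta=e^{-t/n}$, we have
$$e^{-tw(x)}\prod_{u\in T}x_u=\prod_{u\in T}\beta x_u\prod_{u\notin T}\big(1-(1-\beta)x_u\big).\tag{7}$$
Substituting $z_u$ for $x_u$ on the right gives an unbiased estimator. Since $1-\beta\le t/n$, its second moment is at most $(1+\sigma^2)^{|T|}e^{t^2\sigma^2/n}$.

Expand $h$ and $\Psi_R$ directly, using $x_u^2=x_u$. With $Z=|x\cap S|$, expand $P(Z)$ by
$$\binom{Z+j-1}{j-1}=\sum_{i<j}\binom{j-1}i\binom Zi,\qquad\binom Zi=\sum_{T\subseteq S,\,|T|=i}\ \prod_{u\in T}x_u .$$
Each of the three functions becomes a linear combination of terms (7) with $t\le2\ell\lambda\le k$ and $|T|\le\max\{2\ell,D\}=D$. The number of terms and the sum of the absolute coefficients are both $(2k)^{O(D)}$. The triangle inequality in $L^2$ completes the proof. ∎

**Lemma A.2.** *If $S_0$ is pruned and $|S\setminus S_0|\le1$, then every node $v\notin S$ satisfies*
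$$\big|\mathbb E[h(x)x_vP(|x\cap S|)]-\Delta(v\mid S)\big|\le\eta/2 .$$

*Proof.* For $|\zeta|<1/q$, the negative binomial series gives
$$\sum_{t\ge0}P(t)q^t\zeta^t=1-\Big(1-\frac{1-q^2}{1-q\zeta}\Big)^D=1-q^D\Big(\frac{q-\zeta}{1-q\zeta}\Big)^D .$$
The last fraction has modulus one on the unit circle. By Cauchy's estimate,
$$|P(t)-\mathbf 1\{t=0\}|\le q^{D-t}\qquad(t=0,1,2,\dots).\tag{8}$$

Since $h\le2\ell e^{-\lambda w}$, we have the two bounds
$$\frac\lambda{4\ell}\,wh\le1-e^{-\lambda w/2},\qquad wh\le\frac{2\ell}\lambda e^{-\lambda w/2}.\tag{9}$$
Also $\lambda\ge\alpha k/(160\ell\mu)$. By (1) and the first bound in (9), every $s\in S_0$ satisfies
$$\mathbb E\big[(1-e^{-\lambda w(C_s)/2})\mathbf 1\{C_s\cap S_0=\{s\}\}\big]\ge\frac\lambda{4\ell}\Delta(s\mid S_0\setminus\{s\})\ge\frac{\lambda\theta}{4\ell}\ge c .$$
So Lemma 3.3 applies to $S_0$ with $t=\lambda/2$.

Now use (1), (8), the second bound in (9), and $|C_v\cap S|\le|C_v\cap S_0|+1$. The bias is at most
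$$\frac{2\ell}\lambda q^{D-1}\,\mathbb E\big[e^{-\lambda w(C_v)/2}q^{-|C_v\cap S_0|}\big]\le\frac{2\ell}\lambda\cdot\frac{c\alpha}2\le\frac{160\ell^2c}k=\frac\eta2 .\qquad∎$$

### A.5 Proof of Lemma 3.3

We use a theorem of van den Berg, Häggström, and Kahn (2006, Theorem 1.3, extended to sets by Remark 1 after their Theorem 1.2). Let $X$ and $U$ be disjoint node sets, and let $\mathcal C_X$ be the set of edges on open paths starting in $X$. *Conditionally on there being no open path from $X$ to $U$, an increasing function of $\mathcal C_X$ and a decreasing function of $\mathcal C_X$ have nonpositive covariance.*

It suffices to prove that, for each $T\subseteq S$,
$$\mathbb E\big[e^{-tw(C_v)}\mathbf 1\{C_v\cap S=T\}\big]\le(1-c)^{|T|}\Pr[C_v\cap S=T].\tag{10}$$
Dividing by $(1-c)^{|T|}$ and summing over $T$ then gives the lemma. We may assume that $T=\{s_1,\dots,s_j\}$ is nonempty and that the event in (10) has positive probability.

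Put $X=T\cup\{v\}$ and $U=S\setminus T$. These sets are disjoint. Let $\mathcal D_0$ be the event that no open path joins $U$ to $X$. Let $\mathcal B$ be the event that $X$ lies in one cluster. Then
$$\{C_v\cap S=T\}=\mathcal B\cap\mathcal D_0 ,$$
and on this event $C_v$ equals $C_T=\bigcup_{s\in T}C_s$. The indicator of $\mathcal B$ is increasing in $\mathcal C_X$, and $e^{-tw(C_T)}$ is decreasing in $\mathcal C_X$. The quoted theorem reduces (10) to
$$\mathbb E[e^{-tw(C_T)}\mid\mathcal D_0]\le(1-c)^j.\tag{11}$$

To prove (11), mark each node independently with probability $1-e^{-t/n}$. This is the ghost field used by Aizenman and Barsky (1987). A set $A$ contains no mark with probability $e^{-tw(A)}$.

Let $\mathcal D_i$ be the event that $\mathcal D_0$ holds and no open path, possibly of length zero, joins $\{s_1,\dots,s_i\}$ to a marked node. The left side of (11) equals $\Pr[\mathcal D_j]/\Pr[\mathcal D_0]$. Let $\mathcal E_i$ be the event that $C_{s_i}\cap S=\{s_i\}$ and $C_{s_i}$ contains a mark. By hypothesis, $\Pr[\mathcal E_i]\ge c$.

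Condition on $C_{s_i}=A$ and on the marks in $A$, with values for which $\mathcal E_i$ holds. Every path forbidden by $\mathcal D_{i-1}$ starts in $U\cup\{s_1,\dots,s_{i-1}\}$, which is disjoint from $A$. All edges leaving $A$ are closed, so such a path must stay in $G-A$. The edges and marks of $G-A$ keep their original law.

The conditional probability of $\mathcal D_{i-1}$ is therefore the unconditional probability that there is no forbidden path in $G-A$. This is at least $\Pr[\mathcal D_{i-1}]$. Averaging gives
$$\Pr[\mathcal D_{i-1}\cap\mathcal E_i]\ge c\Pr[\mathcal D_{i-1}].$$
Since $\mathcal D_i\subseteq\mathcal D_{i-1}\setminus\mathcal E_i$, we obtain $\Pr[\mathcal D_i]\le(1-c)\Pr[\mathcal D_{i-1}]$. Iterating over $i=1,\dots,j$ proves (11). ∎
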